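# Optimal Join Size Estimation on Bounded-Degree Data under Multi-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private sketches can estimate the size of a join whose tables belong to curators who trust neither each other nor the server. We determine the best possible error, up to constant factors, for every fixed connected natural join and every fixed number $t$ of broadcast rounds. The tables have $n$ rows, the domain has size at least $n^3$, and each join value occurs a bounded number of times.

If whole tables are assigned in any way to two or more curators and $\epsilon$ is constant, the optimal error is $\Theta(n^{\min\{1,\tau_t/2\}})$. Here $\tau_t$ is the least fractional vertex cover number of a set of tables that reaches every table in $t-1$ join steps, after local joins are contracted. If each of the $r$ tables is instead split among curators holding $b$ rows each, and $\epsilon\le1$, the optimal error is $\Theta(\min\{n,\,n^{r/2}(\epsilon^2b)^{-(r-\tau_t)/2}\})$. The lower bounds hold for arbitrary information-theoretically private protocols, including $(\epsilon,\delta)$-private ones with $\delta\le n^{-C}$ for a constant $C$.

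## I. Introduction

The size of a join tells an optimizer which plan to run, and tells organizations whether their data overlap enough to be worth combining. When the join values are sensitive, it must be estimated from private messages. Zhang, Liu and Yin [1] do this under local differential privacy (LDP) by perturbing Fast-AGMS sketches. They bound the error for two tables, add a second phase to improve accuracy, and describe an extension to chain joins. They give no lower bound and leave general join graphs open.

Their motivating applications involve organizations, such as hospitals, that each hold many rows. This raises a broader question. *Given a join graph, a placement of the rows among distrusting curators, and a number of phases, what is the smallest possible error?* LDP is the placement with one row per curator.

We answer the question for data of bounded degree, which includes joins on keys. Such a join has size $O(n)$, and a single trusted curator can estimate it with error $O(1/\epsilon)$. There are two challenges.

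**Challenge I: choosing the sketch.** Wide sketches accumulate noise and narrow ones accumulate collisions. Both effects multiply across tables, so the right widths depend on the whole join graph and on the number of rounds.

**Challenge II: ruling out every other protocol.** A curator may compute nonlinear functions of several tables, or send a message whose meaning is revealed only later. A communication bound cannot give the answer. A private transcript can carry $\Theta(n)$ bits about the data, and with that many bits, non-private coordinated sampling [7] already has error $\tilde O(\sqrt n)$.

**Main idea.** Our protocol, CoreJoinSketch, spends $t-1$ rounds passing signed counts toward a set of *core* tables. The core then publishes noisy sketches whose widths come from a fractional vertex cover. For the lower bound, we pair each row with a *ghost* row and reveal the ghosts in the analysis. A curator cannot tell the two apart. This symmetry limits what each round can reveal in any direction that the other curators can predict. A matrix version of Finner's inequality turns that limit into the dual of the cover program.

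Our contributions are as follows. Throughout, the connected query, the number of rounds and the degree bound are fixed, and the domain has size at least $n^3$.

- **Every assignment of tables.** With at least two curators and constant $\epsilon$, the optimal error is $\Theta(n^{\min\{1,\tau_t/2\}})$ (Theorem 1). Table I gives examples.
- **Every block size.** For $\epsilon\le1$, we find the optimal error when each curator holds $b$ rows of one table (Theorem 2). If $\tau_t<2$, error $o(n)$ is possible exactly when $\epsilon^2b\gg n^{(r-2)/(r-\tau_t)}$. If $\tau_t\ge2$, it is impossible.
- **Optimality of linear sketches.** In one round, whenever either bound is $o(n)$, it is attained by Fast-AGMS sketches with Laplace noise, applied after any local joins.

**Table I.** Order of the optimal error with one curator per table and constant $\epsilon$.

| Query | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
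| One attribute common to all tables | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Triangle | $n^{3/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| Chain of 3 or 4 tables, or 4-cycle | $n$ | $n^{1/2}$ | $n^{1/2}$ |
| Star schema with at least two dimensions | $n$ | $n^{1/2}$ | $n^{1/2}$ |
| Triangle whose tables each have their own dimension table | $n$ | $n^{3/4}$ | $n^{1/2}$ |
| Chain or cycle of 5 or 6 tables | $n$ | $n$ | $n^{1/2}$ |

## II. Related work

**Join size estimation.** Random-sign sketches for joins come from [2], their multi-way form from [3], and their hashed forms from [4], [5]. Aggregation along a tree goes back to Yannakakis [22].

The fractional vertex cover number governs one-round parallel join evaluation (Beame, Koutris and Suciu [6]) and the sketch size needed to count subgraphs of bounded-degree graphs (Kallaugher, Kapralov and Price [7]). We choose widths as [6] chooses shares. Our parity-based hard instance and product inequality are close in spirit to those of [7]. These works bound communication without privacy, and the multi-round bounds of [6] restrict the form of the messages.

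**Differential privacy.** Join sizes with a trusted curator are studied in [8], [9]. Ghazi et al. [10] treat pairwise statistics under LDP, which include two-table joins.

The closest lower bounds concern two curators. McGregor et al. [11] show that inner products need error about $\sqrt n$, for any number of rounds; see also [12]. This is essentially the two-table case of Theorem 1. Chen et al. [13] obtain near-linear two-party error for a specially constructed function of low sensitivity. Joseph, Mao and Roth [14] separate forms of interaction under LDP. For regression, [15] interpolates between the local and central models, and [16] studies interaction on vertically partitioned records. We know of no earlier characterization of the multi-party error of general joins.

**Tools.** We use ghost samples [17], the idea of revealing some variables to weaken posterior correlations [18], Finner's argument [19], and the concavity theorems of Lieb and Ando [20], [21].

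## III. Preliminaries

### A. Joins and cover numbers

A query $Q$ is a set of $r\ge2$ tables. Each table $R$ has a nonempty attribute set $\mathrm{at}(R)$, and $\mathrm{at}(K)=\bigcup_{R\in K}\mathrm{at}(R)$. Columns used in no join may be omitted. Two tables are *adjacent* if they share an attribute, and we assume that this graph is connected.

An instance gives each table a multiset of $n$ rows in $[d]^{\mathrm{at}(R)}$. Its *degree* is the largest number of times a value occurs in one column of one table. The join size $J$ counts the choices of one row per table that agree on all shared attributes. Degree at most $\Delta$ implies $J\le\Delta^{r-1}n$.

For nonempty $K\subseteq Q$, the fractional vertex cover number is

$$\tau^*(K)=\min\Big\{\sum_Ax_A:\ x\ge0,\ \sum_{A\in\mathrm{at}(R)}x_A\ge1\ \text{ for all }R\in K\Big\}.$$

By duality, it is also the largest total weight of a *packing*. A packing is a vector $(w_R)_{R\in K}\ge0$ with $\sum_{R:A\in\mathrm{at}(R)}w_R\le1$ for every $A$. Thus $1\le\tau^*(K)\le r$. If $\tau^*(K)<2$, then the tables of $K$ are pairwise adjacent.

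**Definition 1.** A set $K$ is *$j$-dominating* if every table is within distance $j$ of $K$. Let

$$\tau_t(Q)=\min\{\tau^*(K):K\text{ is }(t-1)\text{-dominating}\}.$$

### B. Multi-party differential privacy

A $t$-round protocol starts with public coins. In each round, all curators simultaneously broadcast a message. A message depends on the curator's rows, its independent private coins and the earlier transcript. The server computes an estimate $Est$ from the transcript. There are no private channels and no computational assumptions.

We may assume that a curator's behaviour does not depend on the order of its rows, since it can shuffle them first.

**Definition 2.** A protocol is *$(\epsilon,\delta)$-private* if its transcript $\Pi$, including the public coins, satisfies

$$\Pr[\Pi(I)\in E]\le e^\epsilon\Pr[\Pi(I')\in E]+\delta$$

for all events $E$ and all instances $I,I'$, of any degree, that differ by replacing one row.

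Let $\mathrm{Err}_t$ be the infimum, over such $t$-round protocols, of the largest value of $\mathbb E|Est-J|$ on instances of degree at most $\Delta$.

### C. Statement of the results

In the **whole-table setting**, each table belongs to one curator, and at least two curators own tables. The *contracted query* $\bar Q$ replaces each connected component of a curator's tables by one table with the union of their attributes.

**Theorem 1.** Fix a connected query $Q$, such an assignment, integers $t,\Delta\ge1$, and $\epsilon>0$. There is a constant $C$ such that, for large $n$, $d\ge n^3$ and $0\le\delta\le n^{-C}$,

$$\mathrm{Err}_t=\Theta\big(n^{\min\{1,\ \tau_t(\bar Q)/2\}}\big).$$

In the **block setting**, each table is split into $k$ blocks of $b=n/k$ rows, and each block has its own curator. The case $b=1$ is LDP.

**Theorem 2.** Fix a connected query $Q$ and integers $t,\Delta\ge1$. There is a constant $C$ such that, for large $n$, $d\ge n^3$ and $0\le\delta\le n^{-C}$, uniformly in $b$ and $\epsilon\in(0,1]$,

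$$\mathrm{Err}_t=\Theta\Big(\min\Big\{n,\ \frac{n^{r/2}}{(\epsilon^2b)^{(r-\tau_t(Q))/2}}\Big\}\Big).$$

Implicit constants depend only on the parameters fixed in each theorem. Section IV proves the upper bounds. Section V proves the lower bounds for $\delta=0$, and Section VI extends them to $\delta>0$.

## IV. CoreJoinSketch

Suppose each table has at most $n$ rows, divided among $k$ curators, and let $\epsilon\le1$. Put

$$\eta=\epsilon^2/k,\qquad m=\eta n,\qquad\tau=\tau_t(Q).$$

We describe the protocol for $m\ge1$ and $\tau<2$. In the other cases the estimate $0$ will suffice.

Choose a $(t-1)$-dominating *core* $K$ with $\tau^*(K)=\tau$, and an optimal cover $x$ of $K$. For $A\in\mathrm{at}(K)$, set $m_A=\lceil m^{x_A}\rceil$. Then

$$\prod_{A\in\mathrm{at}(K)}m_A=O(m^\tau),\qquad\prod_{A\in\mathrm{at}(R)}m_A\ge m\quad(R\in K).\tag{1}$$

Give each $R\notin K$ an adjacent *parent* that is closer to $K$, and choose an attribute $A_R$ shared with that parent.

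The public coins specify independent, uniformly random functions. There is a hash $h_A:[d]\to[m_A]$ for each $A\in\mathrm{at}(K)$. There is also a sign function $\xi_{RS}=\xi_{SR}$ on $[d]^{\mathrm{at}(R)\cap\mathrm{at}(S)}$ for each adjacent pair. We apply it to a row through the shared attributes.

### A. Curator-side of CoreJoinSketch

The messages of a table $S\notin K$ will be publicly decoded into a function $f_S:[d]\to[-1,1]$.

**Algorithm 1.** Curator $c$ of table $R$ speaks once, in round $t-\mathrm{dist}(R,K)$.

1. Give each row $u$ the weight
$$g_R(u)=\prod_{S\text{ adjacent to }R}\xi_{RS}(u)\prod_{S\text{ child of }R}f_S(u[A_S])\ \in[-1,1].$$
2. If $R\notin K$, do the following for each $v\in[d]$. Let $z_c(v)$ be the total weight of the curator's rows with $u[A_R]=v$, clipped to $[-\Delta,\Delta]$. Send an independent sign $y_c(v)$ with mean $\epsilon z_c(v)/(8\Delta)$.
3. If $R\in K$, add each $g_R(u)$ to cell $(h_A(u[A]))_{A\in\mathrm{at}(R)}$ of an initially zero array. Add independent Laplace noise of scale $2/\epsilon$ to every cell, and send the array.

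**Theorem 3.** Each curator's message is $(\epsilon,0)$-private, for every value of the public coins and of the other messages. This holds for insertion, deletion or replacement of a row.

*Proof.* In step 2, an insertion or deletion affects one sign. Its probabilities change by a factor of at most $(1+\epsilon/8)/(1-\epsilon/8)\le e^{\epsilon/2}$. In step 3, it changes one cell by at most $1$, which also costs $\epsilon/2$. A replacement is a deletion followed by an insertion. ∎

### B. Server-side of CoreJoinSketch

**Decoding.** The function $f_R$ must be bounded, so that the parent has low sensitivity, and its mean must be exactly linear in the weights. A classical Riesz product gives both properties.

Bernstein's inequality states that $|p'(0)|\le\Delta\max_{[-1,1]}|p|$ for real polynomials of degree at most $\Delta$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $\Delta$, with $\int p\,d\nu=p'(0)$ for all such $p$. Define

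$$f_R(v)=\frac1{2\Delta}\int\operatorname{Im}\prod_{c=1}^k\Big(1+\frac{\mathrm i\lambda\,y_c(v)}{\sqrt k}\Big)\,d\nu(\lambda).$$

The product has modulus at most $\sqrt e$, so $|f_R|\le1$ always.

Suppose the degree is at most $\Delta$. Then nothing is clipped, and at most $\Delta$ of the signs $y_c(v)$ have nonzero mean. The expected integrand is therefore a polynomial of degree at most $\Delta$ in $\lambda$. Taking its derivative at $0$ gives

$$\mathbb E[f_R(v)\mid\text{earlier transcript}]=\rho\sum_{u\in R:\ u[A_R]=v}g_R(u),\qquad\rho=\frac{\sqrt\eta}{16\Delta^2}.\tag{2}$$

**Join size estimation.** For $R\in K$, let $M_R$ be the sum of its curators' arrays. Each cell has noise variance $\sigma^2=8/\eta$. Let $e$ range over $\prod_{A\in\mathrm{at}(K)}[m_A]$, and write $e_R$ for its restriction to $\mathrm{at}(R)$. The server outputs

$$Est=\rho^{-(r-|K|)}Z,\qquad Z=\sum_e\prod_{R\in K}M_R[e_R].$$

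**Example 1.** Take the triangle with $k=\epsilon=1$. In one round, each curator sends a matrix of side about $\sqrt n$, and $Est$ is the trace of their product. In two rounds, a single table can serve as the core, and $\tau$ falls from $3/2$ to $1$.

### C. Analysis of estimation error

**Theorem 4.** Suppose $m\ge1$, $\tau<2$ and the degree is at most $\Delta$. Then $\mathbb E[Est]=J$ and $\mathrm{Var}[Est]=O(\eta^{-r}m^\tau)$.

*Proof.* **Step 1. The expectation.** Fix the public coins. Disjoint subtrees use independent private coins, so we can apply (2) recursively. This expresses the mean of $Est$ as the sum of

$$\prod_{\{R,S\}\text{ adjacent}}\xi_{RS}(u_R)\,\xi_{RS}(u_S)$$

over those choices $(u_R)_{R\in Q}$ in which each non-core row agrees with its parent on $A_R$ and the core rows have consistent hashes. Every join result is such a choice. Averaging over the signs leaves exactly the join results. Hence $\mathbb E[Est\mid h]=J$ for all $h$.

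**Step 2. The noise terms.** Fix $h$, and let $\ell_R(e)$ be the number of rows of $R$ in cell $e_R$. Expand $Z=\sum_{L\subseteq K}Z_L$, where the tables in $L$ contribute their Laplace noise and the others contribute their weights. Distinct noise monomials are orthogonal, so the $Z_L$ are uncorrelated.

Let $L\ne\emptyset$. The coefficient of a noise monomial is a sum of terms $W(\mathbf u)=\prod_{R\in K\setminus L}g_R(u_R)$. Fix $S\in L$. Every $R\in K\setminus L$ is adjacent to $S$, and $\xi_{RS}$ enters $W(\mathbf u)$ only through the factor $\xi_{RS}(u_R)$.

It follows that $\mathbb E[W(\mathbf u)W(\mathbf u')]=0$ unless $u_R$ and $u'_R$ share a value for every $R\in K\setminus L$. Each $\mathbf u$ has $O(1)$ such partners, and $|W|\le1$. Thus

$$\mathrm{Var}[Z_L\mid h]=O\Big(\sigma^{2|L|}\sum_e\prod_{R\in K\setminus L}\ell_R(e)\Big).\tag{3}$$

**Step 3. The collision term.** We show that (3) also holds for $L=\emptyset$. Link two rows if they have the same value of some attribute. This graph has degree $O(1)$. Generate each $y_c(v)$ from its own coin. Then $W(\mathbf u)$ depends only on signs and coins attached to values in rows within distance $r$ of $\mathbf u$.

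If every row of $\mathbf u'$ is farther than $2r+1$ from $\mathbf u$, then $W(\mathbf u)$ and $W(\mathbf u')$ are independent.

Suppose instead that some $u'_R$ is within distance $2r+1$ and some $u'_S$ is farther than $2r+2$. Then $u'_S$ shares no value with $u'_R$, $u_R$ or $u_S$. The sign $\xi_{RS}(u'_S)$ occurs exactly once in each of $W(\mathbf u')$ and $W(\mathbf u)W(\mathbf u')$, so the covariance again vanishes.

Only $O(1)$ choices of $\mathbf u'$ remain for each $\mathbf u$, which proves (3).

**Step 4. Averaging over the hashes.** Summing (3) gives

$$\mathrm{Var}[Z]=O\Big(\sum_e\mathbb E\prod_{R\in K}(\ell_R(e)+\sigma^2)\Big).$$

Colour the rows of $R$ with $O(1)$ colours so that rows of one colour share no value. By (1), each colour contributes to $\ell_R(e)$ a binomial variable with mean at most $n/m=1/\eta$. Since $1/\eta\ge1$, the $L^{|K|}$ norm of $\ell_R(e)+\sigma^2$ is $O(1/\eta)$.

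Hölder's inequality and (1) now give $\mathrm{Var}[Z]=O(m^\tau\eta^{-|K|})$. Dividing by $\rho^{2(r-|K|)}$ completes the proof. ∎

*Upper bound in Theorem 2.* Here $m=\epsilon^2b$, and

$$\eta^{-r}m^\tau=n^rm^{\tau-r}=\eta^{\tau-r}n^\tau.\tag{4}$$

If this is at least $n^2$, output $0$. Otherwise (4) forces $m>1$ and $\tau<2$, and Theorem 4 applies. ∎

*Upper bound in Theorem 1.* If $\tau_t(\bar Q)\ge2$, output $0$. Otherwise each curator discards the rows containing a value that occurs more than $\Delta$ times in its column, and computes its local joins.

The resulting instance of $\bar Q$ has $O(n)$ rows and degree $O(1)$. Replacing an input row causes $O(1)$ insertions and deletions in it. On inputs of degree at most $\Delta$, its join size is $J$. Run CoreJoinSketch on it with $k=1$ and a small enough constant budget. ∎

## V. Lower bound for arbitrary protocols

### A. The framework

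Fix an $(\epsilon,0)$-private protocol. We may restrict the domain to $d=n^3$, and we need accuracy only on instances of degree $1$.

In the whole-table setting, we may assume $Q=\bar Q$. Indeed, a protocol for $Q$ yields one for $\bar Q$ if each contracted row is replaced by its projections. This multiplies $\epsilon$ by at most $r$. On instances of degree $1$, it preserves the degree and the join size.

An *owner* is a curator in the whole-table setting, and the group of all curators of one table in the block setting. We identify an owner $P$ with its set of tables. In both settings, **the tables of one owner have disjoint attribute sets**.

Put $\eta=1$ in the whole-table setting and $\eta=\epsilon^2/k$ in the block setting. Let

$$m=\eta n,\qquad s=\max\{1/n,\ \eta^{r/2}m^{-\tau_t(Q)/2}\}.$$

Both theorems claim error $\Omega(1/s)$. By (4), $s\le n^{-1/2}$.

Pair the row positions that each curator holds in each table. Call one position in each pair *real* and the other its *ghost*. If $b=1$, first merge the curators of each table into groups of two or three. Every table then has the same number $N_0\ge n/3$ of pairs.

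**Definition 3.** A *null experiment* leaves $N\ge n/6$ pairs free in every table and fixes all other rows arbitrarily. The free real rows $u_{R,i}$ and their ghosts $u'_{R,i}$ are independent and uniform. Define

$$X_R(u)=\frac{d^{|\mathrm{at}(R)|}}N\sum_{i=1}^N\mathbb 1\{u_{R,i}=u\}-1,$$

and define $X'_R$ in the same way from the ghosts.

Inner products, norms and averages of functions use the uniform probability measure. The letter $a$ denotes an assignment of values to attributes, and $a_R$ is its restriction to $\mathrm{at}(R)$. Table II gives the remaining notation. Empty products equal $1$.

**Table II.** Notation in a null experiment.

| Symbol | Meaning |
|---|---|
| $\Pi_j$ | public coins and the messages of rounds $1,\dots,j$ |
| $G_T$ | ghost rows of the tables in $T$ |
| $U_R$ | $X_R-X'_R$ |
| $X_T,\ X'_T,\ U_T$ | tensor products over $R\in T$ |
| $V_T^j$ | $\mathbb E[X_T\mid\Pi_j,G_T]$, for $T$ contained in one owner |
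| $\psi_K^j$ | $\prod_PV^j_{P\setminus K}(a)$, averaged over the attributes outside $\mathrm{at}(K)$ |

Thus $\psi_K^j$ is a random function on $[d]^{\mathrm{at}(K)}$, and $\psi^j_\emptyset$ is a random number. Also $V_T^0=0$ for $T\ne\emptyset$.

We use two standard facts.

**(A) Independence.** Given $\Pi_j$, the rows and coins of different curators are independent. This follows by induction, because each new message depends only on the earlier transcript and on its sender's rows and coins. In particular, for $T\subseteq P$, the function $V_T^j$ depends only on $\Pi_{j-1}$, on $G_T$ and on the round-$j$ messages of $P$. Such functions for different owners are independent given $\Pi_{j-1}$.

**(B) Privacy.** Take $q\le r$ free rows, and condition on $\Pi_j$ and any set of other rows. By group privacy and Bayes' rule, their joint density with respect to the uniform measure lies in $[e^{-2q\epsilon},e^{2q\epsilon}]$. The spare factor $2$ is used in Section VI.

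**Theorem 5.** Uniformly over null experiments, $\mathbb E[(\psi_\emptyset^t)^2]=O(s^2)$.

*Lower bounds for $\delta=0$, given Theorem 5.* Start with independent uniform rows and plant $\theta\le N_0/2$ *items*. Independently in each table, assign the items to distinct, uniformly random real positions.

Each item draws a uniform assignment $a$ and a set $L\subseteq Q$. It writes $a_R$ in its position in every table $R\notin L$. For an *even* item, $L$ is uniform among the sets of even size. An *odd* item is defined likewise.

With probability $1-O(n^2/d)$, all independently drawn values are distinct. The degree is then $1$, and by connectivity $J$ is the number of items with $L=\emptyset$. So $J=0$ with probability $1-o(1)$ if all items are odd. If all are even and $\theta\to\infty$, then $J\ge2^{-r}\theta$ with probability $1-o(1)$.

Change the items from odd to even one at a time. In one step, condition on the other items' positions, on the rows in those positions and their ghosts, and on the unpaired rows. This specifies a null experiment with $N=N_0-\theta+1$.

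Given $(a,L)$ for the remaining item, the data have density $\prod_{R\notin L}(1+X_R(a_R))$ relative to this experiment. The even density minus the odd density is therefore

$$2^{1-r}\operatorname*{avg}_a\sum_{L\subseteq Q}(-1)^{|L|}\prod_{R\notin L}(1+X_R(a_R))=2^{1-r}\operatorname*{avg}_a\prod_{R\in Q}X_R(a_R).$$

By (A), its conditional expectation given $(\Pi_t,G_Q)$ is $2^{1-r}\psi^t_\emptyset$. One step thus changes the law of the transcript by at most $2^{-r}\mathbb E|\psi^t_\emptyset|=O(s)$ in total variation.

Take $\theta=\lfloor c/s\rfloor$, with $c>0$ so small that $\theta\le N_0/2$ and the total change is at most $1/4$. The test $Est\ge2^{-r-1}\theta$ then fails with probability at least $3/8$ under one of the two extreme distributions. Hence the expected error is $\Omega(\theta)$ on some instance of degree $1$. ∎

We prove Theorem 5 in four steps.

### B. Step 1: what the ghost rows give

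**Definition 4.** A random function $Y$ is *$\lambda$-flat given $\mathcal H$* if

$$\mathbb E[\langle Y,\phi\rangle^2\mid\mathcal H]\le\lambda\|\phi\|^2\quad\text{for every fixed }\phi.$$

It is *bounded* if $\sup|Y|=O(1)$.

Flatness is preserved, up to a constant, by sums of $O(1)$ terms. By Jensen's inequality, it is preserved by conditional expectation on any $\sigma$-field containing $\mathcal H$. If $\phi$ is random, bounded, and independent of $Y$ given $\mathcal H$, then $\mathbb E\langle Y,\phi\rangle^2=O(\lambda)$.

**Lemma 1.** Let $T$ be a set of tables of one owner.

1. The conditional expectation of $X_T$ given $\Pi_j$, any ghosts, and any real rows of tables outside $T$ is bounded.
2. Given $\Pi_j$ and any rows of tables other than $R$, the function $U_R$ is $O(1/n)$-flat, and $X_R,X'_R$ are $O(1)$-flat.
3. Let $Y$ be determined by $\Pi_j$ and the rows outside $R$, and be $\lambda$-flat given $\Pi_j$. Then, given $\Pi_j$, the function $U_R\otimes Y$ is $O(\lambda/n)$-flat, and $X_R\otimes Y$ and $X'_R\otimes Y$ are $O(\lambda)$-flat.
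4. Both $X'_T-V^j_T$ and $X_T-V^j_T$ are $O(1/n)$-flat given $\Pi_j$.

*Proof.* (1) Expand the tensor product. The conditional expectation of each of its $2^{|T|}$ terms is, up to sign, an average of densities covered by (B).

(2) We have $\langle U_R,\phi\rangle=N^{-1}\sum_i(\phi(u_{R,i})-\phi(u'_{R,i}))$. Swapping one row with its ghost preserves the conditional law, since the curator ignores order. The summands are therefore conditionally orthogonal. By (B), each has conditional second moment $O(\|\phi\|^2)$. The claims for $X_R$ and $X'_R$ follow from (B) and Jensen's inequality.

(3) For a test function $\Phi$, put $\phi(u)=\langle Y,\Phi(u,\cdot)\rangle$. Condition on $\Pi_j$ and all rows outside $R$, and apply part 2 to $\phi$. Then use $\mathbb E[\|\phi\|^2\mid\Pi_j]\le\lambda\|\Phi\|^2$.

(4) Telescoping writes $X_T-X'_T$ as a sum of tensors, each with one factor $U_R$ and all other factors of the form $X_S$ or $X'_S$. By part 3, it is $O(1/n)$-flat. So is $V_T^j-X'_T=\mathbb E[X_T-X'_T\mid\Pi_j,G_T]$, and so is the difference of these two functions. ∎

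Part 4 averages over the ghosts. That is enough for us, because the other owners never see them.

### C. Step 2: a matrix Finner inequality

We use the following theorem of Lieb and Ando [20], [21]. If $w_i\ge0$ and $\sum_iw_i\le1$, then

$$(\Lambda_1,\dots,\Lambda_q)\mapsto\Lambda_1^{w_1}\otimes\cdots\otimes\Lambda_q^{w_q}$$

is jointly concave, in the semidefinite order, on positive semidefinite matrices. Here $\Lambda^0$ is the identity.

**Lemma 2.** Let $w$ be a packing of $K$. Let $Y_R$, for $R\in K$, be independent $\lambda$-flat random functions on $[d]^{\mathrm{at}(R)}$, with $\mathbb E[Y_R(u)^2]\le\gamma$ for all $u$. Then every fixed function $\psi$ on $[d]^{\mathrm{at}(K)}$ satisfies

$$\mathbb E\Big(\operatorname*{avg}_a\psi(a)\prod_{R\in K}Y_R(a_R)\Big)^2\le\gamma^{|K|}(\lambda/\gamma)^{\sum_Rw_R}\|\psi\|^2.$$

*Proof.* Regard $v_R(u)=Y_R(u)/\sqrt\gamma$ as a vector in the finite-dimensional span of these random variables, with the $L^2$ inner product. Put $\Lambda_R(u)=v_R(u)v_R(u)^{\mathsf T}$. Then $0\preceq\Lambda_R(u)\preceq I$.

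Flatness says that the map $\phi\mapsto\operatorname{avg}_u\phi(u)v_R(u)$ has squared norm at most $\lambda/\gamma$. Passing to its adjoint gives $\operatorname{avg}_u\Lambda_R(u)\preceq(\lambda/\gamma)I$.

By independence and Cauchy–Schwarz, the left side of the lemma is

$$\gamma^{|K|}\Big\|\operatorname*{avg}_a\psi(a)\bigotimes_Rv_R(a_R)\Big\|^2\le\gamma^{|K|}\|\psi\|^2\,\Big\|\operatorname*{avg}_a\bigotimes_R\Lambda_R(a_R)\Big\|_{\rm op}.$$

Finally,

$$\operatorname*{avg}_a\bigotimes_R\Lambda_R(a_R)\preceq\operatorname*{avg}_a\bigotimes_R\Lambda_R(a_R)^{w_R}\preceq\bigotimes_R\Big(\operatorname*{avg}_u\Lambda_R(u)\Big)^{w_R}\preceq(\lambda/\gamma)^{\sum_Rw_R}I.$$

For the middle inequality, average over one attribute at a time. The factors that depend on this attribute have exponents summing to at most $1$. Concavity therefore moves the average inside their powers. ∎

### D. Step 3: distant tables

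The next lemma expresses that information travels only one join step per round.

**Lemma 3.** If $K\ne\emptyset$ is not $j$-dominating, then $\mathbb E\|\psi_K^j\|^2=O(1/n)$.

*Proof.* For $j=0$, we have $K\ne Q$, so $\psi_K^0=0$. For $j\ge1$, let $K^+$ consist of $K$ and its neighbours. This set is not $(j-1)$-dominating. By induction, it suffices to prove

$$\mathbb E\|\psi_K^j\|^2=O\big(1/n+\mathbb E\|\psi_{K^+}^{j-1}\|^2\big).\tag{5}$$

For an owner $P$, split $T=P\setminus K$ into its border $B=T\cap K^+$ and its far part $F=P\setminus K^+$. Then $V_T^j=\alpha_P+\beta_P\otimes V_F^{j-1}$, where

$$\alpha_P=\mathbb E[X_B\otimes(X_F-V_F^{j-1})\mid\Pi_j,G_T],\qquad\beta_P=\mathbb E[X_B\mid\Pi_j,G_T].$$

By Lemma 1(1), the functions $V_T^j$, $\beta_P$ and $V_F^{j-1}$ are bounded. Hence so is $\alpha_P$. If $F=\emptyset$, then $\alpha_P=0$.

Fix an argument $u$ of $X_B$. Let $\omega$ be the conditional expectation of $X_B(u)$ given $\Pi_j$, $G_T$ and all rows of $F$. It is bounded by Lemma 1(1), and

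$$\alpha_P(u,\cdot)=\mathbb E[\omega\,(X_F-V_F^{j-1})\mid\Pi_j,G_T].$$

By Lemma 1(4), the function $\alpha_P(u,\cdot)$ is therefore $O(1/n)$-flat given $\Pi_{j-1}$.

Now expand the product that defines $\psi_K^j$. Consider a term containing some $\alpha_P$. The set $\mathrm{at}(F)$ is disjoint from $\mathrm{at}(K)$ and from $\mathrm{at}(B)$. Fix all attributes outside $\mathrm{at}(F)$, and average over $\mathrm{at}(F)$ first.

This gives $\langle\alpha_P(u,\cdot),\phi\rangle$, where $\phi$ is the product of the other owners' factors. The function $\phi$ is bounded, and by (A) it is independent of $\alpha_P$ given $\Pi_{j-1}$. The second moment is thus $O(1/n)$. Further averaging preserves this bound by Jensen's inequality.

In the only remaining term, the bounded factor $\prod_P\beta_P$ depends only on $\mathrm{at}(K^+)$. Averaging first outside $\mathrm{at}(K^+)$ gives $\psi_{K^+}^{j-1}\prod_P\beta_P$. This term therefore has norm $O(\|\psi_{K^+}^{j-1}\|)$, which proves (5). ∎

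### E. Step 4: the contribution of one round

Fix $j\ge1$. For an owner $P$ and a table $R\in P$, write

$$\partial Y=\mathbb E[Y\mid\Pi_j,G_P]-\mathbb E[Y\mid\Pi_{j-1},G_P],\qquad D_R=\partial X_R=\partial U_R.$$

The next lemma shows that, up to a small remainder, an owner's new message acts on one of its tables at a time.

**Lemma 4.** We have

$$V_P^j=V_P^{j-1}+\sum_{R\in P}D_R\otimes V^{j-1}_{P\setminus R}+\Gamma_P,\tag{6}$$

where all the functions are bounded. Moreover, $D_R$ is $O(1/n)$-flat given $(\Pi_{j-1},G_{P\setminus R})$, and $\Gamma_P$ is $O(1/n^2)$-flat given $\Pi_{j-1}$.

*Proof.* Define $\Gamma_P$ by (6). Boundedness follows from Lemma 1(1). The flatness of $D_R=\partial U_R$ follows from Lemma 1(2).

We have $\Gamma_P=\partial\big(X_P-\sum_RX_R\otimes V^{j-1}_{P\setminus R}\big)$. Substitute $X_R=X'_R+U_R$. Since $\partial$ annihilates functions of $(\Pi_{j-1},G_P)$,

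$$\Gamma_P=\partial\Big(\sum_{R\in P}U_R\otimes(X'_{P\setminus R}-V^{j-1}_{P\setminus R})+\sum_{T\subseteq P,\ |T|\ge2}U_T\otimes X'_{P\setminus T}\Big).$$

The function $V^{j-1}_{P\setminus R}$ is determined by $\Pi_{j-1}$ and rows outside $R$. Parts 3 and 4 of Lemma 1 now show that every summand is $O(1/n^2)$-flat given $\Pi_{j-1}$. ∎

**Lemma 5.** For all $u$ and all $K\subseteq Q$,

$$\mathbb E[D_R(u)^2\mid\Pi_{j-1},G_Q]=O(\eta),\qquad\mathbb E\|\psi_K^j\|^2=O(\eta^{r-|K|}).$$

The second bound also holds for $j=0$.

*Proof.* In the whole-table setting, $\eta=1$ and both claims follow from boundedness.

In the block setting, $D_R(u)$ is a sum of at most $k$ terms, one per curator. By (A), they are independent and centred given $(\Pi_{j-1},G_Q)$. By (B), each has size $O(\epsilon b/N)=O(\epsilon/k)$. This gives the first claim.

Since $V_R^j=V_R^{j-1}+D_R$, fact (A) then gives, for every $T\subseteq Q$,

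$$\mathbb E\Big[\prod_{R\in T}V_R^j(a_R)^2\ \Big|\ \Pi_{j-1},G_Q\Big]\le\prod_{R\in T}\big(V_R^{j-1}(a_R)^2+O(\eta)\big).$$

By induction from $V_R^0=0$, the unconditional expectation is $O(\eta^{|T|})$. Take $T=Q\setminus K$ and apply Jensen's inequality. ∎

*Proof of Theorem 5.* If $m<1$, Lemma 5 with $K=\emptyset$ gives the bound $O(\eta^r)=O(n^{-2})$. So assume $m\ge1$.

For $1\le j\le t$, substitute (6) into $\psi^j_\emptyset=\operatorname{avg}_a\prod_PV_P^j(a)$ and expand. There are $O(1)$ terms, one of which is $\psi_\emptyset^{j-1}$.

Consider a term containing some $\Gamma_P$. Since the tables of $P$ have disjoint attributes, the term equals $\langle\Gamma_P,\phi\rangle$. Here $\phi$ is bounded and is independent of $\Gamma_P$ given $\Pi_{j-1}$. Its second moment is $O(n^{-2})$.

Every other term has the form

$$S_K=\operatorname*{avg}_a\psi_K^{j-1}(a)\prod_{R\in K}D_R(a_R),$$

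where $K\ne\emptyset$ contains at most one table of each owner. Condition on $(\Pi_{j-1},G_{Q\setminus K})$. Then $\psi_K^{j-1}$ is fixed. By (A) and Lemmas 4 and 5, the $D_R$ are independent and $O(1/n)$-flat, with pointwise second moments $O(\eta)$. We may therefore apply Lemma 2.

*Case 1: $K$ is not $(j-1)$-dominating.* Use the packing with weight $1$ on a single table. With Lemma 3, this gives

$$\mathbb E[S_K^2]=O(1/n)\cdot\mathbb E\|\psi_K^{j-1}\|^2=O(n^{-2}).$$

*Case 2: $K$ is $(j-1)$-dominating.* Then $\tau^*(K)\ge\tau_t(Q)$. An optimal packing and Lemma 5 give

$$\mathbb E[S_K^2]=O\big(\eta^{|K|}m^{-\tau^*(K)}\cdot\eta^{r-|K|}\big)=O\big(\eta^rm^{-\tau_t(Q)}\big).$$

Thus $\mathbb E(\psi_\emptyset^j-\psi_\emptyset^{j-1})^2=O(s^2)$ for each $j\le t$. Since $\psi^0_\emptyset=0$, the theorem follows. ∎

## VI. Extensions

### A. Approximate privacy

We complete Theorems 1 and 2 by allowing $\delta\le n^{-C}$. We may assume $\epsilon\ge n^{-1/2}$, because the claimed bound is already $\Omega(n)$ at that value. The reduction to $\bar Q$ changes $\delta$ by a constant factor. Apart from that reduction, Section V uses privacy only through (B).

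Call an event *exceptional* if its probability is at most $n^{O(1)}\delta$, with exponent depending only on $Q$ and $t$.

In (B), let $\mu_u$ be the law of the conditioning variables when the $q$ rows equal $u$. Let $\mu$ be its average over $u$. The conditional density at $u$ is $d\mu_u/d\mu$. Group privacy gives

$$\mu_u(E)\le e^{q\epsilon}\mu(E)+O(\delta),\qquad\mu(E)\le e^{q\epsilon}\mu_u(E)+O(\delta).$$

Apply these to the events where the density is above $e^{2q\epsilon}$ and below $e^{-2q\epsilon}$, respectively. Each has probability $O(\delta/\epsilon)$.

The proof uses $O(1)$ conditioning $\sigma$-fields. Since $d=n^3$, it uses $n^{O(1)}$ choices of positions and values. Hence all uses of (B) are valid outside one exceptional event.

Normalize test functions to have norm $1$. Every random quantity in the proof of Theorem 5 is then always at most $n^{O(1)}$ in absolute value. If an inequality holds outside an exceptional event $E$, its conditional expectation given $\mathcal H$ holds with an extra term $n^{O(1)}\Pr[E\mid\mathcal H]$. By Markov's inequality, this term is below $n^{-3r}$ outside another exceptional event, which does not depend on the test function.

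Since $\eta\ge n^{-2}$, every flatness or moment bound used has order at least $n^{-2r}$ and absorbs the extra term. There are $O(1)$ successive steps of this kind. So all the pointwise and conditional bounds hold outside exceptional events, including the hypotheses needed for Lemma 2.

Theorem 5 therefore holds with the bound $O(s^2)+n^{O(1)}\delta$. For large enough $C$, this is $O(s^2)$. ∎

### B. Other placements

**Corollary 1.** Fix $Q,t,\Delta,\epsilon$ and a placement with at least two curators, in which every table is a union of parts of $n$ rows held by distinct curators. A *selection* chooses one part of each table. For $d\ge2n^3$ and $\delta\le n^{-C}$, the optimal error has the order of the largest error that Theorem 1 assigns to a selection involving at least two curators.

*Proof.* The join size is the sum of the join sizes of the $O(1)$ selections. Divide the budget among them. A selection held by one curator is estimated with error $O(1)$ by truncating degrees and adding Laplace noise. The others are handled by Theorem 1.

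For the lower bound, fix a selection. Fill all other parts with fixed, pairwise distinct values outside $[n^3]$, and apply Theorem 1. ∎

For example, suppose each curator holds a part of every table of a triangle. The optimal one-round error is $\Theta(n^{1/2})$ with two curators and $\Theta(n^{3/4})$ with three.

## VII. Conclusion

On bounded-degree data over a large domain, the parameter $\tau_t$ determines the optimal private error of every fixed connected join in every fixed number of rounds. In the settings of Theorems 1 and 2, either CoreJoinSketch attains this error or no protocol beats the estimate $0$ by more than a constant factor.

Three questions remain open. The bounds do not give the optimal dependence on a growing degree, where the frequency separation of [1] should matter. The constants in the lower bound depend on $t$. Finally, each non-core curator sends $d$ bits, and we have not optimized this cost.

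## References

[1] M. Zhang, X. Liu, L. Yin. Sketches-based join size estimation under local differential privacy. arXiv:2405.11419, 2024.

[2] N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS, 1999.

[3] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD, 2002.

[4] G. Cormode, M. Garofalakis. Sketching streams through the net: Distributed approximate query tracking. VLDB, 2005.

[5] Y. Izenov, A. Datta, F. Rusu, J. H. Shin. COMPASS: Online sketch-based query optimization for in-memory databases. SIGMOD, 2021.

[6] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS, 2013.

[7] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS, 2018.

[8] W. Dong, K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. PODS, 2022.

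[9] R. Pagh, S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

[10] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS, 2023.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[12] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC, 2022.

[13] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS, 2021.

[14] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[15] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

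[16] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[17] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 1971.

[18] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun. 19, 2008.

[19] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. 20, 1992.

[20] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. Adv. Math. 11, 1973.

[21] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. Linear Algebra Appl. 26, 1979.

[22] M. Yannakakis. Algorithms for acyclic database schemes. VLDB, 1981.
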